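\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Proposition}{\textbf{Proposition}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{Remark}{Remark}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{A Short Proof of the Rate $1/(2K)$ for Distributed
Attribute-based Private Access Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), a user has $N$ attributes, each taking one of $K$ values, and each of $N$ non-colluding servers verifies one of them. A user who follows the protocol must obtain the message labelled by his attributes and nothing else, and no server may learn about the attributes it does not verify. Jafarpisheh, Mirmohseni, and Maddah-Ali proved that the rate $\frac{1}{2K}$ is achievable for all $N,K\geq2$. Their scheme cuts each message into $\binom N2$ privately permuted chunks and downloads $KN(N-1)$ equations.

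We give a short proof of this theorem with undivided messages and $2K$ equations. One server returns a row of a uniformly random $K\times K$ table. Another returns a column of the same table, with the desired message added at the entry where the two cross. If the user sends arbitrary queries, correctness still implies data secrecy. A user who gives up his own message can learn about others, as he can in the original scheme. Repeating our scheme over all pairs of servers holds this leakage to the original level, at the same rate.
\end{abstract}

\section{Introduction}
Access to a record often depends on several facts about the person who asks for it, such as his employer, his age, and his state of health. An authority that checks all of these facts learns his whole profile. Distributed attribute-based private access control (DAPAC), introduced by Jafarpisheh, Mirmohseni, and Maddah-Ali~\cite{JMM}, avoids this by assigning each attribute to its own server. A server answers using only the messages that match the attribute it has verified. The main theorem of~\cite{JMM} states that, with $N\geq2$ attributes of $K\geq2$ values each, the rate $\frac1{2K}$ is achievable with download complexity $O(KN^2)$. The purpose of this paper is to prove that theorem more simply.

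\textbf{\textit{Related Works}:} The only earlier proof that we know is the one in~\cite{JMM}. It splits every message into $\binom N2$ chunks and hides the chunk indices by a random permutation. The queries are then built server by server: each requested combination is classified by its type, and either inherits its indices and coefficients from an earlier request of that type or receives fresh ones. Meel and Ulukus~\cite{MU24,MU25} review the same construction. They obtain higher rates in a different model, in which some attributes are disclosed to all servers.

Our ingredients are known. Querying two servers with random sets that differ in one element is the basic private information retrieval (PIR) scheme of Chor, Goldreich, Kushilevitz, and Sudan~\cite{CGKS}. Masking the answers with randomness shared by the servers comes from symmetric PIR~\cite{GIKM,SJ}; the two devices are combined for graph-based storage in~\cite{MUgraph}. From~\cite{JMM} we take the idea of attaching one pad to each pair of attribute values, so that it cancels between the two corresponding servers. Our scheme is essentially the exchange that takes place there between one pair of servers, applied to whole messages.

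\textbf{\textit{Our Contribution}:} The simplification rests on two observations.

(i) One pair of servers already meets every constraint of the model at rate $\frac1{2K}$. This removes the chunks, their permutation, and the assignment of indices.

(ii) One random set can supply all the coefficients. The answers are then parts of a single one-time-padded table, altered in one entry. This removes the types and the matching of requests, and correctness and data secrecy both follow from one identity, \eqref{key} below.

The proof invokes no earlier result on DAPAC or PIR, and it lowers the download complexity from $KN(N-1)$ to $2K$. We add two complements, neither of which is needed for the main theorem. The first spreads the scheme over all servers and bounds what a cheating user can learn. The second shows that, for $N>2K$, no scheme of rate $\frac1{2K}$ can prevent such leakage altogether.

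Section~\ref{model} recalls the model and Section~\ref{results} states the results. The scheme is given in Section~\ref{algorithm} and analyzed in Section~\ref{proofs}.

\section{System Model}
\label{model}
We use the model of~\cite{JMM}, which describes one retrieval in one round from $N\geq2$ non-colluding, semi-honest servers. Attribute $n\in[N]$ takes values in a set $\cV_n$ of size $K\geq2$, and $\cV^N=\cV_1\times\dots\times\cV_N$. Every server stores the messages $\cW=(W^{\bv})_{\bv\in\cV^N}$, which are independent and uniform in $\mathbb F_2^L$, together with common randomness $\cC$. The user has an attribute vector $\bv^*\in\cV^N$ and private randomness $\cP$ taking finitely many values.\footnote{In~\cite{JMM}, $\cP$ is a uniform permutation, and the user's algorithm also tosses fair coins. We need only the coins. They can be read off a permutation if desired: for a uniform permutation $\pi$ of $[2M]$, the $M$ events $\pi(2i-1)<\pi(2i)$ are independent and have probability $\frac12$.} The variables $\bv^*$, $\cW$, $\cC$, and $\cP$ are mutually independent.

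To ask for $W^{\bv}$, a user sends Server~$n$ a query $Q_n^{\bv}$, which is a function of $\bv$ and $\cP$. We write $Q_n$ for the query actually sent. The user is \emph{honest} if $Q_n=Q_n^{\bv^*}$ for all $n$. By \emph{arbitrary queries} we mean any functions $Q_n$ of $(\bv^*,\cP)$. Server~$n$ verifies $v_n^*$, which cannot be forged, and returns an answer $A_n$ that satisfies
\begin{align}
H(A_n\mid Q_n,v_n^*,\cW^{v_n^*},\cC)=0,
\qquad \cW^{v_n^*}=(W^{\bv}: v_n=v_n^*).
\label{answer}
\end{align}
Let $\cA=(A_n)_{n\in[N]}$ and $\cQ=(Q_n,v_n^*)_{n\in[N]}$.

\textbf{Access control}: For every fixed value of $\bv^*$,
\begin{align}
&[\textit{Correctness}] & H(W^{\bv^*}\mid\cA,\cQ,\cP)&=0,\label{correct}\\
&[\textit{Data Secrecy}] & I(\cW\setminus W^{\bv^*};\cA,\cQ,\cP\mid W^{\bv^*})&=0.\label{secret}
\end{align}

\textbf{Privacy}: With $\bv^*$ random, for every $n\in[N]$,
\begin{align}
[\textit{Privacy}]\qquad I\big((v_i^*)_{i\neq n};Q_n\mid v_n^*,\cW,\cC\big)=0.
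\label{private}
\end{align}

The rate of a scheme is $R=L/D$, where $D=\sum_nH(A_n)$. Its download complexity $DC$ is the total number of equations in the answers.

\begin{Definition}
\label{def}
A rate is achievable if some scheme of at least that rate satisfies \eqref{correct}, \eqref{secret}, and \eqref{private} for the honest user, whatever his attribute vector. The capacity $C$ is the supremum of the achievable rates.
\end{Definition}

The notation of~\cite{JMM} also allows \emph{mixed queries} $Q_n=Q_n^{\bv^{(n)}}$, where each $\bv^{(n)}$ has $n$-th entry $v_n^*$. The proof there verifies the constraints for the honest user, as in Definition~\ref{def}, and handles a deviating user by arguing that he loses correctness. We prove this guarantee in the following form: for arbitrary queries, \eqref{correct} implies \eqref{secret}.

\section{Main Results}
\label{results}
The first theorem contains~\cite[Theorem~1]{JMM}.

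\begin{Theorem}
\label{main}
For all $N\geq2$, $K\geq2$, and $L\geq1$, there is an $(N,K)$ DAPAC scheme with $R=\frac1{2K}$ and $DC=2K$ that satisfies \eqref{correct}--\eqref{private} for the honest user. In particular,
\begin{align}
C\geq\frac1{2K},
\end{align}
and this rate is achieved with download complexity $O(KN^2)$. Moreover, in this scheme \eqref{correct} implies \eqref{secret} for arbitrary queries.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{algorithm} for the scheme and Section~\ref{proof1} for its analysis.
\end{IEEEproof}

\begin{Remark}
The scheme uses $K^2L$ bits of common randomness, the same amount as the scheme of~\cite{JMM}.
\end{Remark}

Only two servers answer in this scheme. A cheating user who gives up $W^{\bv^*}$ can therefore read instead another message whose first two attributes are his own. The scheme of~\cite{JMM} has a smaller leak of the same kind. If $\bv$ agrees with $\bv^*$ in $d$ positions, the user can send the queries for $\bv$ to those $d$ servers and obtain $\binom d2$ of the $\binom N2$ chunks of $W^{\bv}$. Plain repetition of our scheme recovers this level of protection.

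\begin{Theorem}
\label{spread}
Let $N,K\geq2$, let $E$ be a nonempty set of two-element subsets of $[N]$, and let $|E|$ divide $L$. There is a scheme with $R=\frac1{2K}$ and $DC=2K|E|$ that satisfies \eqref{correct}--\eqref{private} for the honest user. For arbitrary queries, \eqref{correct} implies \eqref{secret}, and for all fixed $\bv^*,\bv\in\cV^N$,
\begin{align}
I(W^{\bv};\cA,\cQ,\cP\mid\cW\setminus W^{\bv})\leq\frac{|E_{\bv}|}{|E|}\,L,
\label{leak}
\end{align}
where $E_{\bv}=\{\{m,n\}\in E: v_m=v_m^*,\ v_n=v_n^*\}$.
\end{Theorem}

\begin{Remark}
If $E$ consists of all pairs, the bound \eqref{leak} is $L\binom d2/\binom N2$, the amount obtained above from the scheme of~\cite{JMM}. For $\bv\neq\bv^*$ it is at most $(1-\frac2N)L$. When $N\geq3$, the edges of an $N$-cycle already give this worst-case bound, with equal load on all servers and $DC=2KN$.
\end{Remark}

The last result explains why Definition~\ref{def} cannot demand data secrecy for all mixed queries: the rate $\frac1{2K}$ would then be unachievable whenever $N>2K$.

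\begin{Proposition}
\label{limit}
Let $N,K\geq2$. If a scheme satisfies \eqref{correct} for every honest user, and satisfies \eqref{secret} for every user and all mixed queries, then $R\leq\frac1N$.
\end{Proposition}

\section{Achievable Algorithm}
\label{algorithm}
All sums are bitwise modulo $2$, and $\sd$ denotes the symmetric difference of sets.

\textit{\textbf{Motivating Example:}} Take $N=3$ and $K=2$, write attribute vectors as binary strings, and let $\bv^*=000$. The servers share four independent pads $s_{0,0},s_{0,1},s_{1,0},s_{1,1}$. The user draws a random set of strings, say $S=\{001,010,011,100,111\}$. He sends $S$ to Server~1 and $S\sd\{000\}$ to Server~2. Each of the two servers keeps the strings that match the attribute it has verified, groups them by their first two digits, and returns one padded sum per group, as in Table~\ref{example}.

\begin{table}[ht]
\centering
\caption{The answers in the example}
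\label{example}
\begin{tabular}{|l|l|}
\hline
Server 1 ($v_1^*=0$) & Server 2 ($v_2^*=0$)\\ \hline
$s_{0,0}+W^{001}$ & $s_{0,0}+W^{001}+W^{000}$\\
$s_{0,1}+W^{010}+W^{011}$ & $s_{1,0}+W^{100}$\\ \hline
\end{tabular}
\end{table}

The two equations in the first line add up to $W^{000}$, and the pads hide everything else. Each server has seen only a uniformly random set. The rate is $\frac14$.

\textit{\textbf{General Scheme:}} The common randomness $\cC$ consists of independent uniform pads $s_{a,b}\in\mathbb F_2^L$, for $(a,b)\in\cV_1\times\cV_2$. To a set $S\subseteq\cV^N$ we associate the $K\times K$ table
\begin{align}
X_S(a,b)=s_{a,b}+\sum_{\bv\in S:\ v_1=a,\ v_2=b}W^{\bv}.
\label{table}
\end{align}
\begin{enumerate}
\item The user draws a uniformly random subset $S$ of $\cV^N$, using $\cP$ alone. He sends $S$ to Server~1 and $T=S\sd\{\bv^*\}$ to Server~2.
\item Server~1 returns row $v_1^*$ of $X_S$, and Server~2 returns column $v_2^*$ of $X_T$.
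\end{enumerate}
All other queries and answers are empty. Row $v_1^*$ involves only messages with $v_1=v_1^*$, and column $v_2^*$ only messages with $v_2=v_2^*$, so \eqref{answer} holds. Servers 1 and 2 treat a malformed query as the empty set.

\section{Proofs}
\label{proofs}
\subsection{Proof of Theorem~\ref{main}}
\label{proof1}
Fix $\bv^*$. Given $(\cW,\cP)$, each of $X_S$ and $X_T$ is a fixed translate of the uniform table of pads. Hence each of them is uniform and independent of $(\cW,\cP)$. In particular, each of the two answers consists of $K$ independent uniform $L$-bit entries, so $DC=2K$, $D=2KL$, and $R=\frac1{2K}$.

1) \textbf{Access Control:} Since $S$ and $T$ differ exactly in $\bv^*$,
\begin{align}
X_T(a,b)=X_S(a,b)+
\begin{cases}
W^{\bv^*}&\text{if }(a,b)=(v_1^*,v_2^*),\\
0&\text{otherwise.}
\end{cases}
\label{key}
\end{align}

\textbf{Correctness:} The user receives entry $(v_1^*,v_2^*)$ of both tables, and their sum is $W^{\bv^*}$.

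\textbf{Data Secrecy:} By \eqref{key}, $(\cA,\cQ,\cP)$ is a function of $(X_S,\cP,W^{\bv^*})$. As $(X_S,\cP)$ is independent of $\cW$,
\begin{align}
I(\cW\setminus W^{\bv^*};\cA,\cQ,\cP\mid W^{\bv^*})
\leq I(\cW\setminus W^{\bv^*};X_S,\cP\mid W^{\bv^*})=0.
\label{simulate}
\end{align}

2) \textbf{Privacy:} The map $S\mapsto S\sd\{\bv^*\}$ is a bijection. So, given any value of $(\bv^*,\cW,\cC)$, each of $S$ and $T$ is a uniform subset of $\cV^N$. Every $Q_n$ is thus independent of $(\bv^*,\cW,\cC)$, which gives \eqref{private}.

This proves that the rate $\frac1{2K}$ is achievable. It remains to prove the last sentence of the theorem.

3) \textbf{Arbitrary Queries:} Fix $\bv^*$, and let the sets $S$ and $T$ be any functions of $\cP$. Let $Z$ be the table that equals $X_S$ on row $v_1^*$ and $X_T$ elsewhere. It is again a translate of the pads, so it is independent of $(\cW,\cP)$. Server~1 returns a row of $Z$. Server~2 returns a column of $Z$, with
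\begin{align}
Y=\sum_{\bv\in B}W^{\bv},\qquad
B=\{\bv\in S\sd T: v_1=v_1^*,\ v_2=v_2^*\},
\label{general}
\end{align}
added at the crossing entry. Thus $\cA$ is a function of $(Z,Y)$.

Condition on a value of $\cP$ for which $B\neq\{\bv^*\}$. Then $Y$ is either zero or contains a uniform message other than $W^{\bv^*}$, so $(Z,Y)$ is independent of $W^{\bv^*}$. Therefore \eqref{correct} forces $B=\{\bv^*\}$ with probability one. In that case $Y=W^{\bv^*}$, and \eqref{simulate} holds with $Z$ in place of $X_S$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{spread}}
Cut every message into equal chunks $W_e^{\bv}$, $e\in E$. For each $e=\{m,n\}$ with $m<n$, run the scheme of Section~\ref{algorithm} on the chunks $(W_e^{\bv})_{\bv}$, with servers and attributes $m,n$ in place of $1,2$. Use independent pads and independent random sets in different runs.

Each run downloads $2K$ equations of $L/|E|$ bits, and the equations from any one server carry distinct pads. Hence $DC=2K|E|$ and $D=2KL$. The honest user decodes every chunk. Given $(\bv^*,\cW,\cC)$, his query to any one server is a tuple of independent uniform sets, which gives \eqref{private}.

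Now fix $\bv^*$ and allow arbitrary queries. Define $Z_e$, $Y_e$, and $B_e$ for run $e$ as in part~3 above, and put $Z=(Z_e)_e$ and $Y=(Y_e)_e$. Then $\cA$ is a function of $(Z,Y)$, and $Z$ is independent of $(\cW,\cP)$. Given a value of $\cP$ for which some $B_e\neq\{\bv^*\}$, the chunk $W_e^{\bv^*}$ is independent of $(Z,Y)$, by the argument of part~3 and because the other runs involve other chunks. So \eqref{correct} forces $Y=W^{\bv^*}$, and \eqref{secret} follows as in \eqref{simulate}. This applies in particular to the honest user.

Finally, $Y_e$ does not involve $W^{\bv}$ unless $e\in E_{\bv}$. Since $(Z,\cP)$ is independent of $\cW$,
\begin{align*}
I(W^{\bv};\cA,\cQ,\cP\mid\cW\setminus W^{\bv})
&\leq I(W^{\bv};Y\mid Z,\cP,\cW\setminus W^{\bv})\\
&\leq H(Y\mid\cP,\cW\setminus W^{\bv})\leq|E_{\bv}|\,\frac L{|E|},
\end{align*}
which is \eqref{leak}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{limit}}
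We use the standard argument that a share is at least as long as the secret~\cite{KGH}. Fix $\bv$ and $n$. Let $A_n^{\bv}$ be the answer of Server~$n$ to the honest user with attribute vector $\bv$, and let $A_{-n}^{\bv}$ denote his other $N-1$ answers. Choose $\bu$ that differs from $\bv$ exactly in position $n$. A user with attribute vector $\bu$ may send the mixed queries $Q_n^{\bu}$ and $Q_m^{\bv}$, $m\neq n$, and by \eqref{answer} he then receives $A_{-n}^{\bv}$. Independence of the messages and \eqref{secret} for this user give
\begin{align*}
I(W^{\bv};A_{-n}^{\bv},\cP)\leq I(W^{\bv};W^{\bu})+I(W^{\bv};A_{-n}^{\bv},\cP\mid W^{\bu})=0.
\end{align*}
Together with \eqref{correct} for the honest user $\bv$, this yields
\begin{align*}
L=H(W^{\bv}\mid A_{-n}^{\bv},\cP)=I(W^{\bv};A_n^{\bv}\mid A_{-n}^{\bv},\cP)\leq H(A_n^{\bv}).
\end{align*}
Summing over $n$ gives $D\geq NL$.\hfill$\blacksquare$

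\end{document}
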